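# Facets of the Min-up/Min-down Unit Commitment polytope over the whole time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract** The *Min-up/min-down Unit Commitment Problem* (MUCP) asks when to run each of $n$ generating units so that a demand is covered and minimum up and down times are respected. Bendotti, Fouilhoux and Rottner (2018) introduced the *interval up-set inequalities* for its polytope. They characterized those that define facets when the horizon is cut down to the interval $\mathcal I$ of the inequality, and left the whole horizon open. We solve this problem in their setting, a full-dimensional polytope without initial conditions. We give a facet criterion for every valid inequality other than the min-down constraints and the sign constraints on start-ups and shut-downs. It consists of three conditions per unit and a rank condition. For interval up-set inequalities with at least two units and two periods, and for a larger *punctured* family, the rank condition is redundant. For interval up-set inequalities of this kind, the criterion becomes a polynomial-time numerical test when minimum down times are at most $|\mathcal I|$. Deciding whether a restricted facet remains a facet on the whole horizon is NP-complete when they equal $|\mathcal I|+1$, and strongly NP-complete in general.

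**Keywords** Unit Commitment Problem · Min-up/min-down · Polytope · Facet · Complexity

## 1 Introduction

A set $\mathcal N$ of $n$ generating units has to cover a demand $D_t$ in each period of a horizon $\mathcal T=\{1,\dots,T\}$. Unit $j$ has capacity $P^j>0$. Once started it stays up for at least $L^j$ periods, and once stopped it stays down for at least $\ell^j$ periods. Finding a cheapest schedule under these rules is the Min-up/min-down Unit Commitment Problem (MUCP), which is strongly NP-hard (Bendotti et al (2019)).

All intervals below are intervals of integers. Let $x^j_t$ indicate that unit $j$ is up at time $t$ and, for $t\ge2$, let $u^j_t$ indicate that it starts up at time $t$. The MUCP polytope $P^n_{x,u}$ is the convex hull of the 0-1 vectors satisfying

$$\sum_{t'=t-L^j+1}^{t}u^j_{t'}\le x^j_t\qquad \forall j\in\mathcal N,\ \forall t\in[L^j+1,T]\tag{1}$$

$$\sum_{t'=t-\ell^j+1}^{t}u^j_{t'}\le 1-x^j_{t-\ell^j}\qquad \forall j\in\mathcal N,\ \forall t\in[\ell^j+1,T]\tag{2}$$

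$$u^j_t\ge x^j_t-x^j_{t-1}\qquad \forall j\in\mathcal N,\ \forall t\in[2,T]\tag{3}$$

$$\sum_{j\in\mathcal N}P^jx^j_t\ge D_t\qquad \forall t\in\mathcal T\tag{4}$$

Most polyhedral work concerns a single unit. Lee et al (2004) describe its polytope in the $x$ variables, and Rajan and Takriti (2005) do so in the $(x,u)$ variables. Generation limits and ramping are added by Gentile et al (2017) and Pan and Guan (2016), and more recently by Tian et al (2026) and Elgersma et al (2026). These polytopes do not include the demand constraints (4), which couple the units.

The coupled polytope is studied by Bendotti, Fouilhoux and Rottner (2018), hereafter BFR. We use the theorem numbers of their preprint and keep their assumptions throughout. There are no initial conditions, $T\ge2$, $1\le L^j,\ell^j\le T-1$, and any $n-1$ units can meet the demand in any period. The last assumption makes $P^n_{x,u}$ full-dimensional (BFR, Theorem 1).

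For an interval $\mathcal I=[t_0,t_1]$, put

$$y^j_{\mathcal I}=x^j_{t_0}+\sum_{t=t_0+1}^{t_1}u^j_t,\qquad z^j_{\mathcal I}=x^j_{t_1}-\sum_{t=t_0+1}^{t_1}u^j_t .$$

Given $C\subseteq\mathcal N$, a unit $i\in C$ with $t_1-t_0\le L^i$, and an integer $\Delta$, the *interval up-set inequality* is

$$z^i_{\mathcal I}+\sum_{j\in C\setminus\{i\}}y^j_{\mathcal I}\ \ge\ \Delta .\tag{5}$$

BFR show that the relevant value of $\Delta$ is the rank $\alpha_{\mathcal I}(C)$. This is the maximum over $t\in\mathcal I$ of the least number of units of $C$ that are up at $t$ in a feasible schedule. Their main result, Theorem 10, determines when (5) defines a facet of the *restricted polytope* $P^n_{x,u}(\mathcal I)$, in which the periods outside $\mathcal I$ are discarded. They pose the extension to $P^n_{x,u}$ as an open problem, and we know of no later solution.

In this article we solve that problem and go beyond the family (5).

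- Theorem 2 characterizes the facets of $P^n_{x,u}$ among all valid inequalities other than (2), (3) and $u^j_t\ge0$.
- Theorem 3 shows that a valid inequality (5) with $|C|\ge2$ and $t_0<t_1$ defines a facet of $P^n_{x,u}$ exactly when its face lies in none of the faces given by (2), (3) and $u^j_t\ge0$. The same holds for a larger family, which can contain $2^{(T-1)/2}$ facets already for two units.
- Theorem 4 turns this criterion for (5) into numerical conditions when $\ell^j\le|\mathcal I|$ for all $j\in C\setminus\{i\}$, or when $\mathcal I$ contains an end of the horizon. By Theorem 6, the bound $|\mathcal I|$ cannot be raised to $|\mathcal I|+1$ in a polynomial-time test unless P = NP.
- Theorem 5 shows that a facet coupling several units can be recognized on a horizon extending only $\max(1,\max_j\ell^j-1)$ periods beyond its support on each side. For weighted versions of (5) placed on a demand peak, no extension is needed.

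Section 2 sets up the coordinates used in the proofs, and Section 3 introduces the new inequalities. The facet characterizations are proved in Section 4. Restricted polytopes are treated in Section 5 and complexity in Section 6.

## 2 Polyhedral study

A *solution* is a 0-1 vector satisfying (1)–(4). For $t\ge2$ put $w^j_t=u^j_t+x^j_{t-1}-x^j_t$. In a solution, $w^j_t=1$ exactly when unit $j$ shuts down at $t$. For a set $U$ of periods we write $u^j(U)=\sum_{t\in U}u^j_t$, and similarly $w^j(U)$.

A *down-run* of a unit is a maximal interval on which it is down, and up-runs are defined likewise. An interval is *admissible* for $j$ if it has at least $\ell^j$ periods, or contains $1$ or $T$. The *reserve* at time $t$ is $R_t=\sum_jP^j-D_t$. A schedule is a solution if and only if:

- every down-run is admissible for its unit;
- every up-run of $j$ lying between two down-runs has at least $L^j$ periods;
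- the *idle capacity* at time $t$, that is, the total capacity of the units down at $t$, is at most $R_t$.

Our assumption on the demand reads $P^j\le R_t$ for all $j$ and $t$. We describe a solution by listing its down-runs, all units being up elsewhere.

The same rules, with the two ends of an interval $\mathcal J$ in place of $1$ and $T$, define $P^n_{x,u}(\mathcal J)$. There, minimum times may be capped at $|\mathcal J|-1$. The rules are also invariant under *time reversal*, which exchanges start-ups and shut-downs.

**Lemma 1.** *In a solution, deleting a down-run or replacing it by an admissible subinterval gives a solution.*

*Proof* No idle capacity increases. Every new up-run lying between two down-runs contains an old up-run of the same kind. □

Since $x^j_t=x^j_1+u^j([2,t])-w^j([2,t])$, the variables $x^j_1,u^j_t,w^j_t$ form a linear coordinate system. Every inequality thus has a unique expression

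$$\sum_{j\in\mathcal N}\Big(a^jx^j_1+\sum_{t=2}^Tb^j_tu^j_t-\sum_{t=2}^Tc^j_tw^j_t\Big)\ \ge\ \beta .\tag{6}$$

Set $c^j_1=a^j$ and $b^j_{T+1}=0$, and give a down-run $[s,e]$ of unit $j$ the *weight* $c^j_s-b^j_{e+1}$. At any solution,

$$\text{left-hand side of (6)}\;=\;\sum_{j}a^j-(\text{total weight of the down-runs}).\tag{7}$$

A solution is *tight* if it satisfies (6) with equality. When (6) is valid, tight solutions have maximum total weight. By Lemma 1, no down-run of a tight solution has negative weight, or contains an admissible subinterval of larger weight.

We call (2), (3) and $u^j_t\ge0$ the *elementary* inequalities. They define facets (BFR, Theorem 2). An inequality is *non-elementary* if its left-hand side is nonzero and it is not a positive multiple of one of them.

## 3 Valid inequalities

### 3.1 Switch up-set inequalities

For $U,W\subseteq[2,T]$, define the *switch term*

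$$v^j(U,W)=x^j_1+u^j(U)-w^j(W).\tag{8}$$

A *switch up-set inequality* has the form $\sum_{j\in C}a^jv^j(U^j,W^j)\ge\beta$ with all $a^j>0$.

Both terms in (5) are switch terms:

$$y^j_{\mathcal I}=v^j([2,t_1],[2,t_0]),\qquad z^j_{\mathcal I}=v^j([2,t_0],[2,t_1]).$$

For $y^j_{\mathcal I}$, a down-run has weight $1$ if it contains $\mathcal I$, weight $-1$ if it lies in $[t_0+1,t_1-1]$, and weight $0$ otherwise. For $z^j_{\mathcal I}$, it has weight $1$ if it meets $\mathcal I$, and weight $0$ otherwise. In particular, both terms are preserved by time reversal.

The class also contains sums with several terms of type $z$. To our recollection, such sums are considered by Rottner (2018).

### 3.2 Punctured interval up-set inequalities

Inequality (5) may be invalid because unit $i$ can be down during a valley of the demand inside $\mathcal I$. This can be repaired by charging for the shut-down or the start-up concerned. Let $|C|\ge2$, $i\in C$, $t_1-t_0\le L^i$ and $A,B\subseteq[t_0+1,t_1]$. The *punctured interval up-set inequality* is the switch up-set inequality

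$$\Big(z^i_{\mathcal I}+w^i(A)+u^i(B)\Big)+\sum_{j\in C\setminus\{i\}}y^j_{\mathcal I}\ \ge\ \Delta .\tag{9}$$

It is (5) when $A=B=\emptyset$. The choice between two kinds of variables in each period recalls the changeover inequalities of Magnanti and Vachani (1990).

A down-run $[s,e]$ of $i$ has weight $1$ if it meets $\mathcal I$, $s\notin A$ and $e+1\notin B$. Otherwise its weight is at most $0$. Since $t_1-t_0\le L^i$, at most one down-run of $i$ meets $\mathcal I$. So in a solution each unit of $C$ has at most one down-run of positive weight, and that weight is $1$.

Put $r=|C|-1$ and $m=|C|-\Delta$. By (7), inequality (9) says that the total weight is at most $m$. If $m\le0$ it is invalid. If $m>r$ it follows from the nonnegativity of its terms and defines no facet. We therefore assume $1\le m\le r$.

Number the units of $C\setminus\{i\}$ from $1$ to $r$ so that $P^1\le\dots\le P^r$. Write $[k]=\{1,\dots,k\}$ and $\Sigma_k=P^1+\dots+P^k$, with $\Sigma_0=0$ and $\Sigma_{r+1}=+\infty$. Let $t^*$ be a period of maximum demand in $\mathcal I$. Let $\mathcal K$ be the set of intervals that are admissible for $i$ and meet $\mathcal I$.

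The next lemma adapts the validity test of BFR (Theorem 8) to (9).

**Lemma 2.** *Inequality (9) is valid if $\Sigma_{m+1}>R_{t^*}$ and every $[s,e]\in\mathcal K$ with $s\notin A$ and $e+1\notin B$ contains a period $t\in\mathcal I$ with $R_t<\Sigma_m+P^i$. The converse holds if $\Sigma_m\le R_{t^*}$ and $\mathcal I$ is admissible for all units of $[r]$.*

*Proof* In a violating solution, at least $m+1$ units have a down-run of weight $1$. So either $m+1$ units of $[r]$ are down throughout $\mathcal I$, or $m$ of them are and $i$ has a down-run of weight $1$. The hypotheses exclude both cases.

For the converse, suppose first that $\Sigma_{m+1}\le R_{t^*}$. Putting $[m+1]$ down on $\mathcal I$ gives a violating solution. If instead the second condition fails for $[s,e]$, put $[m]$ down on $\mathcal I$ and $i$ down on $[s,e]$. □

## 4 Facial study

### 4.1 Necessary facet conditions

For a valid inequality (6) and a unit $j$, consider the following conditions.

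- **(F1)** For every $t\in[1,T-\ell^j]$, some tight solution has $j$ down on $[t,t+\ell^j]$.
- **(F2)** For every $t\in[2,T]$, some tight solution has $j$ starting up at $t$.
- **(F3)** For every $t\in[2,T]$, some tight solution has $j$ shutting down at $t$.

They say that the face lies in none of the faces of unit $j$ given by (2), $u^j_t\ge0$ and (3), respectively. These conditions are due to BFR (Lemma 2 and Theorem 9.4), who impose them on the units other than $i$ in (5).

**Lemma 3.** *Let (6) be valid, let unit $j$ satisfy (F1), and drop the superscript $j$. Let $t\in[2,T]$.*

(i) *We have $c_t\le a$. If $c_t=a$, there are $t'<t$ with $c_{t'}=a$ and two tight solutions that differ only in that a down-run $[t',e]$ of $j$ is replaced by $[t,e]$.*

(ii) *We have $b_t\ge0$. If $b_t=0$, there are $t'>t$ with $b_{t'}=0$ and two tight solutions that differ only in that a down-run $[s,t'-1]$ of $j$ is replaced by $[s,t-1]$.*

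*In particular, (F3) holds at each $t$ with $c_t=a$, and (F2) holds at each $t$ with $b_t=0$.*

*Proof* (i): Let $\theta=\min(t-1,T-\ell)$. By (F1), some tight solution has a down-run $[t',e]\supseteq[\theta,\theta+\ell]$. Then $t'<t$ and $e\ge\min(t+\ell-1,T)$, so $[t,e]$ is an admissible subinterval. Hence $c_t\le c_{t'}$. Induction on $t$, starting from $c_1=a$, gives $c_t\le a$. If $c_t=a$, then $c_{t'}=a$ and the replacement preserves the weight.

(ii): Let $\theta=\max(t-\ell,1)$. Some tight solution has a down-run $[s,t'-1]\supseteq[\theta,\theta+\ell]$. Then $t'>t$ and $[s,t-1]$ is admissible, so $b_t\ge b_{t'}$. Conclude as in (i), by downward induction from $b_{T+1}=0$. □

**Theorem 1.** *If a non-elementary inequality (6) defines a facet of $P^n_{x,u}$, then every unit satisfies (F1)–(F3). If (6) is valid and every unit satisfies (F1)–(F3), then*

$$0\le b^j_t\le a^j\quad\text{and}\quad 0\le c^j_t\le a^j\qquad\forall j\in\mathcal N,\ \forall t\in[2,T].$$

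*Proof* If one of the conditions fails, the facet lies in the face of an elementary inequality. By full-dimensionality, (6) is then a positive multiple of that inequality.

Lemma 3 gives $c^j_t\le a^j$ and $b^j_t\ge0$. By (F3), some tight solution has a down-run $[t,e]$ of $j$. Its weight is nonnegative, so $c^j_t\ge b^j_{e+1}\ge0$. By (F2), some tight solution has a down-run $[s,t-1]$ of $j$, so $b^j_t\le c^j_s\le a^j$. □

These bounds are the analogue of the sign restriction on facets of monotone polytopes (Hammer et al (1975)). Note that $a^j$ is the sum of the coefficients of $x^j_1,\dots,x^j_T$ in the original coordinates. Consequently, *every non-elementary facet with integer coefficients in which these sums are at most $1$ is given by a switch up-set inequality*.

### 4.2 Facet characterization in $P^n_{x,u}$

Given (6), let $U^j=\{t\in[2,T]: b^j_t=a^j\}$ and $W^j=\{t\in[2,T]:c^j_t=a^j\}$. The *trace* $\pi(x,u)$ is the vector listing the following linear forms, for each unit $j$ with $a^j>0$:

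- the switch term $v^j(U^j,W^j)$;
- the variables $u^j_t$ with $0<b^j_t<a^j$;
- the variables $w^j_t$ with $0<c^j_t<a^j$.

Let $q$ be its length. These forms are linearly independent, so $\pi$ maps onto $\mathbb R^q$. For a switch up-set inequality the trace is just the vector of its switch terms, and $q=|C|$ whatever the horizon.

**Theorem 2** (Facet characterization)**.** *A valid non-elementary inequality (6) defines a facet of $P^n_{x,u}$ if and only if every unit satisfies (F1)–(F3) and*

**(F4)** *there are $q$ tight solutions with affinely independent traces.*

*Proof* In both directions (F1)–(F3) hold, by hypothesis or by Theorem 1. The bounds of Theorem 1 then allow us to write (6) as $\gamma\cdot\pi\ge\beta$ with $\gamma\neq0$.

($\Rightarrow$) The tight solutions affinely span the hyperplane $\gamma\cdot\pi=\beta$. Since $\pi$ is onto, their traces affinely span a hyperplane of $\mathbb R^q$. This is (F4).

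($\Leftarrow$) Consider an equation satisfied by all tight solutions. Write it in the form (6), with coefficients $\tilde a^j,\tilde b^j_t,\tilde c^j_t$ and right-hand side $\tilde\beta$. By (7), all tight solutions have the same total weight with respect to these coefficients. Fix a unit and drop its superscript. We claim that for $t\in[2,T]$,

$$c_t=a\Rightarrow\tilde c_t=\tilde a,\qquad b_t=0\Rightarrow\tilde b_t=0,\qquad c_t=0\Rightarrow\tilde c_t=0,\qquad b_t=a\Rightarrow\tilde b_t=\tilde a.\tag{10}$$

- Let $c_t=a$. The two solutions of Lemma 3 (i) give $\tilde c_t=\tilde c_{t'}$ for some $t'<t$ with $c_{t'}=a$. By induction, $\tilde c_t=\tilde c_1=\tilde a$.
- Let $b_t=0$. Lemma 3 (ii) gives in the same way $\tilde b_t=\tilde b_{T+1}=0$.
- Let $c_t=0$. By (F3), some tight solution has a down-run $[t,e]$. Its weight $-b_{e+1}$ is nonnegative, so $b_{e+1}=0$ and hence $\tilde b_{e+1}=0$. Deleting this run leaves a tight solution. Therefore $\tilde c_t=\tilde b_{e+1}=0$.
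- Let $b_t=a$. By (F2), some tight solution has a down-run $[s,t-1]$. Its weight $c_s-a$ is nonnegative, so $c_s=a$ and hence $\tilde c_s=\tilde a$. Deleting this run leaves a tight solution. Therefore $\tilde b_t=\tilde c_s=\tilde a$.

If $a=0$, all $b_t$ and $c_t$ vanish. Then (10) gives $\tilde a=\tilde c_2=0$, and all $\tilde b_t$ and $\tilde c_t$ vanish as well. If $a>0$, (10) shows that the unit contributes $\tilde a\,v(U,W)$ to the equation, plus a combination of variables listed in the trace.

The equation thus reads $\tilde\gamma\cdot\pi=\tilde\beta$. By (F4), $(\tilde\gamma,\tilde\beta)$ is a multiple of $(\gamma,\beta)$. Hence (6) defines a facet. □

Condition (F4) cannot be dropped in general. With zero demand and $L^1=L^2=T-1$, the inequality $z^1_{\mathcal T}+z^2_{\mathcal T}\ge0$ satisfies (F1)–(F3), yet it is the sum of two min-up constraints.

### 4.3 Interval up-set inequalities

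Suppose (9) is valid. A tight solution has no down-run of negative weight, so each of the $|C|$ terms of (9) equals $0$ or $1$. The *pattern* of the solution is the set of the $m$ units whose term is $0$. A unit $j\in[r]$ belongs to the pattern exactly when it is down throughout $\mathcal I$.

**Lemma 4.** *Let (9) be valid with $t_0<t_1$, and let $k\in[r]$ satisfy (F2) and (F3). There is a pattern $S$ with $i\in S$ and $k\notin S$ such that $(S\setminus\{i\})\cup\{k\}$ is also a pattern.*

*Proof* If $t^*<t_1$, take a tight solution in which $k$ starts up at $t^*+1$. If $t^*=t_1$, take one in which $k$ shuts down at $t^*$. In both cases $k$ is down at $t^*$ and up at another period of $\mathcal I$. So the pattern $S$ does not contain $k$, and all units of $S'=(S\setminus\{i\})\cup\{k\}$ are down at $t^*$.

For each unit of $S'$, keep its down-run through $t^*$ and replace it by its union with $\mathcal I$. Delete all other down-runs of all units. Each unit now has at most one down-run, and this run is admissible. Outside $\mathcal I$ the idle capacity has not increased. On $\mathcal I$ it is at most $R_{t^*}$, the least reserve in $\mathcal I$.

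We have obtained a solution of total weight $|S'|$. Validity gives $|S'|\le m=|S|$, so $i\in S$. The new solution is then tight, with pattern $S'$. □

**Theorem 3** (Interval up-set facets)**.** *Let $|C|\ge2$ and $t_0<t_1$. A valid inequality (9), and in particular a valid interval up-set inequality (5), defines a facet of $P^n_{x,u}$ if and only if every unit of $\mathcal N$, including $i$, satisfies (F1)–(F3).*

*Proof* The inequality involves two units, so it is non-elementary. By Theorem 2 it suffices to derive (F4) from (F1)–(F3). For each $k\in[r]$, Lemma 4 gives two tight solutions whose traces differ by $\mathbf e_k-\mathbf e_i$, where the $\mathbf e_j$ are the unit vectors of $\mathbb R^C$. These $|C|-1$ differences are linearly independent, so (F4) holds. □

BFR expected inequalities that fail on the whole horizon to be dominated by stronger ones. Theorem 3 identifies such an inequality. If no facet is defined, the slack of some elementary inequality vanishes at all tight solutions. This slack is $0$ or $1$ at every solution, so it can be subtracted from the left-hand side of (9) without losing validity.

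For comparison, Theorem 10 of BFR takes $\Delta=\alpha_{\mathcal I}(C)$ and has four conditions (their Theorems 9.1–9.4):

- (a) for each $t$ in a certain subset of $\mathcal I$ containing a demand peak, some solution has $i$ down and at most $\Delta$ units of $C$ up at $t$;
- (b) $\alpha_{\mathcal I}(C\setminus\{i\})<\Delta$;
- (c) for each $j\in[r]$, the demand $D_{t_1}$ is met by $i$, the $\Delta-1$ largest units of $[r]\setminus\{j\}$, and $\mathcal N\setminus C$;
- (d) every unit other than $i$ satisfies (F1)–(F3).

When $\mathcal I=\mathcal T$, condition (a) allows $i$ and $m-1$ other units of $C$ to be down throughout. This gives (F1) for $i$, and Lemma 3 then gives (F2) and (F3). So for $t_0<t_1$, Theorem 3 recovers the sufficiency part of their theorem without using (b) or (c). On a longer horizon, the conditions on $i$ are needed.

**Example 1.** Let $T=4$, $D=[6,3,3,6]$ and $\mathcal I=[2,3]$. Take three *small* units with $P=2$, $\ell=3$, $L=1$, and a unit $i$ with $P^i=3$, $\ell^i=1$. The reserves are $[3,6,6,3]$. Consider (5) with $C=\mathcal N$ and $\Delta=m=2$.

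Every down-run of a small unit contains period $1$ or $4$, and only one unit can be down in each of these periods. Moreover, $i$ and two small units are never down together. So the inequality is valid and $\alpha_{\mathcal I}(C)=2$. It is not valid for $P^n_{x,u}(\mathcal I)$, where $i$ alone meets the demand.

For distinct small units $k,k'$, the following solutions and their mirror images are tight:

- $k$ down on $[1,4]$ and $i$ on $\{3\}$;
- $k$ down on $[1,1]$ or $[1,2]$, $k'$ on $[2,4]$ and $i$ on $\{3\}$;
- $i$ down on $[1,3]$ and $k$ on $[2,4]$.

By Lemma 3, they give all of (F1)–(F3) except the start-up of $i$ at time $2$ and its mirror image.

If $L^i=1$, put $i$ down on $\{1\}$ and $\{3\}$, and $k$ down on $[2,4]$. This solution is tight and supplies the missing start-up. We obtain a facet of $P^n_{x,u}$ that is not even valid for the restricted polytope.

If $L^i=2$, a start-up of $i$ at time $2$ keeps it up on $\mathcal I$. Tightness then requires two small units down on $\mathcal I$. Neither can be down at time $1$, so both are down at time $4$, which is impossible. No facet is defined, although (a)–(d) all hold on the whole horizon.

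**Example 2.** Let $n\ge2$ and let $T\ge3$ be odd. Take unit capacities, $\ell^i=1$, $L^i=T-1$, and $D_t=1$ for odd $t$, $D_t=0$ for even $t$. Let $C=\mathcal N$, $\mathcal I=\mathcal T$ and $\Delta=1$. For each even $t$, put either $t$ in $A$ or $t+1$ in $B$, but not both. By Lemma 2, (9) is valid. The following solutions are tight:

- any $n-1$ units down throughout;
- a unit $k\ne i$ down on $[1,t-1]$ and $i$ on $\{T\}$, or $k$ down on $[t,T]$ and $i$ on $\{1\}$, the remaining units being down throughout;
- $i$ down on $\{t\}$, with $n-1$ other units down throughout if $t$ is even, and $n-2$ if $t$ is odd.

Theorem 3 thus gives $2^{(T-1)/2}$ distinct facets. For fixed $n$, the family (5) contains only $O(T^2)$ facets.

### 4.4 Explicit facet conditions

Conditions (F1)–(F3) ask for the existence of solutions. For (5), they can be replaced by numerical conditions when $\mathcal I$ is admissible for all units of $[r]$. This is the case if $\ell^j\le|\mathcal I|$ for all $j\in[r]$, or if $\mathcal I$ contains $1$ or $T$. In particular it is the case in the restricted polytope.

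**Theorem 4** (Explicit characterization)**.** *Let $t_0<t_1$ and $1\le m\le r$, and let $\mathcal I$ be admissible for all units of $[r]$. Inequality (5) is valid and defines a facet of $P^n_{x,u}$ if and only if the following conditions hold.*

**(N1)** *$\Sigma_{m+1}>R_{t^*}$, and every $K\in\mathcal K$ contains a period $t\in\mathcal I$ with $R_t<\Sigma_m+P^i$.*

**(N2)** *$\Sigma_{m-1}+P^k\le R_{t^*}$ for all $k\in\mathcal N$.*

**(N3)** *For each $\tau\in\{t_0,t_1\}$, either $\Sigma_m-P^1+P^i\le R_\tau$, or both $\Sigma_{m+1}-P^1\le R_\tau$ and $\Sigma_{m+1}\le R_t$ for all $t\in\mathcal I\setminus\{\tau\}$.*

**(N4)** *For each $k\notin C$ and each interval $H\subseteq\mathcal T$ of $\ell^k+1$ periods, either $\Sigma_m+P^k\le R_t$ for all $t\in H\cap\mathcal I$, or some $K\in\mathcal K$ satisfies*
$$P^i+P^k+\Sigma_{m-1}\mathbf 1_{\mathcal I}(t)\le R_t\qquad\forall t\in H\cap K.$$

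*Here $\mathbf 1_{\mathcal I}$ is the indicator of $\mathcal I$. These conditions can be checked in polynomial time.*

*Proof* ($\Rightarrow$) Conditions (F1)–(F3) hold by Theorem 1.

For $k\in[r]$, Lemma 4 gives a pattern made of $k$ and $m-1$ other units of $[r]$. For $k\notin[r]$, (F1) gives a tight solution with $k$ down at $t^*$, and its pattern contains at least $m-1$ units of $[r]$. This proves (N2). In particular $\Sigma_m\le R_{t^*}$, so (N1) follows from Lemma 2.

For (N3), time reversal lets us take $\tau=t_1$. Consider a tight solution in which unit $1$ starts up at $t_1$. The down-run ending at $t_1-1$ has nonnegative weight, so it contains $[t_0,t_1-1]$. The pattern $S$ does not contain unit $1$.

- If $i\notin S$, then $m$ units of $\{2,\dots,r\}$ are down on $\mathcal I$. This gives the second alternative.
- If $i\in S$, then $m-1$ units of $\{2,\dots,r\}$ are down on $\mathcal I$, and $i$ has a down-run $K\in\mathcal K$. On $K\cap[t_0,t_1-1]$ the idle capacity is at least $\Sigma_m+P^i$. By (N1), $K$ must contain $t_1$. The idle capacity at $t_1$ gives the first alternative.

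For (N4), take a tight solution with $k$ down on $H$. The first alternative holds if its pattern avoids $i$, and the second holds otherwise.

($\Leftarrow$) Validity follows from (N1) and Lemma 2. By Theorem 3 and time reversal, it suffices to verify (F1) and (F2). By Lemma 3, (F2) needs checking only where $b^k_t>0$. In the tight solutions below, feasibility follows from (N2) and $P^j\le R_t$ unless another condition is cited.

*Unit $i$.* Put $[m-1]$ down on $\mathcal I$ and $i$ down on $\mathcal T$. This gives (F1). For $2\le t\le t_0$, put $[m]$ down on $\mathcal I$ and $i$ down on $[1,t-1]$. This gives (F2).

*A unit $k\in[r]$.* Let $X$ consist of the first $m-1$ units of $[r]\setminus\{k\}$. The total capacity of $X\cup\{k\}$ is $\Sigma_{m-1}+P^{\max(k,m)}\le R_{t^*}$. Putting $X$ down on $\mathcal I$ and $k$ down on $\mathcal T$ gives (F1).

For $2\le t\le t_1$, put $k$ down on $[1,t-1]$, $X$ down on $\mathcal I$, and $i$ down on $[t_1,T]$. Only the idle capacity at $t_1$ is in question. It is at most $R_{t_1}$ if $k\ge m$, by (N2). The same is true if $k<m$ and the first alternative of (N3) holds for $\tau=t_1$. In the remaining case, the second alternative lets us put $k$ down on $[1,t-1]$ and $[m+1]\setminus\{k\}$ down on $\mathcal I$ instead. This gives (F2).

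*A unit $k\notin C$.* Only (F1) is needed. Put $k$ down on $H$. Under the first alternative of (N4), put $[m]$ down on $\mathcal I$. Under the second, put $[m-1]$ down on $\mathcal I$ and $i$ down on $K$.

Finally, $\mathcal K$ has $O(T^2)$ members, so the test takes polynomial time. □

## 5 Facets of restricted polytopes

We now bound the part of the horizon on which the facet property depends. Let

$$\lambda=\max\big(1,\max_j\ell^j-1\big),\qquad \mathcal I^+=[t_0-\lambda,t_1+\lambda]\cap\mathcal T.$$

In this section, "defines a facet" includes validity.

**Theorem 5** (Extension of facets)**.**

(i) *Consider any inequality in the variables of $P^n_{x,u}(\mathcal I)$ that involves at least two units. It defines a facet of $P^n_{x,u}$ if and only if it defines a facet of $P^n_{x,u}(\mathcal I^+)$.*

(ii) *Suppose that $D_t\le D_{t_0}$ for all $t\in\mathcal I^+$ with $t<t_0$, and $D_t\le D_{t_1}$ for all $t\in\mathcal I^+$ with $t>t_1$. Let $|C|\ge2$, $i\in C$, $0\le t_1-t_0\le L^i$, and $a^j>0$ for $j\in C$. Then*
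$$a^iz^i_{\mathcal I}+\sum_{j\in C\setminus\{i\}}a^jy^j_{\mathcal I}\ge\beta$$
*defines a facet of $P^n_{x,u}$ if and only if it defines a facet of $P^n_{x,u}(\mathcal I)$.*

*Proof* Let $\mathcal J=[\tau_0,\tau_1]$ denote $\mathcal I^+$ in (i) and $\mathcal I$ in (ii). Given a solution $\xi$ on $\mathcal J$ and a unit $k$, we construct a solution $\xi^k$ on $\mathcal T$.

Prolong a down-run of $k$ containing $\tau_0$ back to period $1$, and one containing $\tau_1$ up to period $T$. The other units are treated as follows.

- In (i), delete their down-runs that miss $\mathcal I$. A remaining run that contains an end of $\mathcal J$ has at least $\lambda+1$ periods or contains an end of $\mathcal T$, so it is admissible.
- In (ii), prolong their down-runs containing $t_0$ to the left end of $\mathcal I^+$, and those containing $t_1$ to the right end. These runs become admissible. The hypothesis on the demand keeps the idle capacity within the reserve.

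Outside $\mathcal I^+$ only $k$ can be down, and no up-run between two down-runs is created or shortened. So $\xi^k$ is a solution, and it agrees with $\xi$ on $\mathcal I$. Conversely, every solution on $\mathcal T$ restricts to a solution on $\mathcal J$. Hence validity is the same on both horizons, and the tight solutions have the same restrictions to $\mathcal I$.

If the inequality defines a facet of $P^n_{x,u}$, the restrictions to $\mathcal J$ of the tight solutions affinely span a hyperplane. So it defines a facet of $P^n_{x,u}(\mathcal J)$.

Suppose now that it defines a facet of $P^n_{x,u}(\mathcal J)$. This facet lies in no hyperplane involving a single unit. Therefore (F1)–(F3) hold on $\mathcal J$. If $|\mathcal J|=1$, we read (F1) as saying that each unit is down in some tight solution. We verify the conditions of Theorem 2 on $\mathcal T$. Since the inequality uses only variables of $P^n_{x,u}(\mathcal I)$,

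$$b^k_t=c^k_t=a^k\ \text{ for }2\le t\le t_0,\qquad b^k_t=c^k_t=0\ \text{ for }t>t_1.\tag{11}$$

*Condition (F1).* Let $H$ be an interval of $\ell^k+1$ periods. Let $H'$ be $H\cap\mathcal J$, or the end of $\mathcal J$ nearest to $H$ if this intersection is empty. Some tight $\xi$ has $k$ down on $H'$. Then $\xi^k$ has $k$ down on $H$.

*Condition (F2).* For $\tau_0<t\le\tau_1$, it passes from $\xi$ to $\xi^k$. For $t>\tau_1$, it follows from (11) and Lemma 3. Let $2\le t\le\tau_0$.

- Suppose we are in (i), or in (ii) with $t_0<t_1$ and $k\ne i$. Then $b^k_t=b^k_{\tau_0+1}$. Take a tight $\xi$ in which $k$ starts up at $\tau_0+1$. In $\xi^k$, replace the down-run $[1,\tau_0]$ of $k$ by $[1,t-1]$. Its weight is unchanged.
- Suppose we are in (ii) with $k=i$ or $t_0=t_1$. The facet is not contained in $z^k_{\mathcal I}=0$, so some tight $\xi$ has $k$ up throughout $\mathcal I$. Delete its down-runs of weight zero. The remaining ones all equal $\mathcal I$. Prolong them to the right end of $\mathcal I^+$, and put $k$ down on $[1,t-1]$.

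In both cases we obtain a tight solution in which $k$ starts up at $t$. Condition (F3) follows by time reversal.

*Condition (F4).* By (11), the trace is a surjective linear function of the restriction to $\mathcal I$. The restrictions to $\mathcal I$ of the tight solutions affinely span a hyperplane. So the traces span an affine space of dimension at least $q-1$. □

Under the demand hypothesis of (ii), the restricted characterization of BFR is thus correct for the whole polytope. For $t_0<t_1$, Theorem 4 applied to the horizon $\mathcal I$ then gives a polynomial-time test for (5), whatever the minimum down times.

For $t_0=t_1$, part (ii) concerns the knapsack polytope of a single period whose demand is maximum in $\mathcal I^+$. Each of its facets involving at least two units, including those of Balas (1975), is then a facet of $P^n_{x,u}$.

## 6 Complexity of facet recognition

The *facet extension problem* takes an instance and an inequality (5), with $|C|\ge2$ and $t_0<t_1$, that defines a facet of $P^n_{x,u}(\mathcal I)$. It asks whether the inequality defines a facet of $P^n_{x,u}$. By Theorem 4, the hypothesis on the input can be checked in polynomial time. The difficulty below is therefore caused by the periods outside $\mathcal I$, unlike the hardness of recognizing general knapsack facets (Chen and Zhu (2022)).

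The reduction sends down-runs to either side of $\mathcal I$. BFR use this idea to show that the rank is hard to compute (their Theorem 4).

**Theorem 6.** *The facet extension problem is strongly NP-complete. It remains NP-complete when $T=4$, $|\mathcal I|=2$ and $\ell^j=3$ for all $j$.*

*Proof* An inequality valid for $P^n_{x,u}(\mathcal I)$ is valid for $P^n_{x,u}$. A list of $n(2T-1)$ affinely independent tight solutions is thus a certificate, and the problem is in NP.

Let $p_1,\dots,p_N$ be positive integers with sum $M=(h+1)Q$, where $1\le h<N$. We ask whether they can be split into $h+1$ classes of sum $Q$. This problem is NP-complete for $h=1$ (Partition) and strongly NP-complete in general (3-Partition); see Garey and Johnson (1979).

Set $T=2h+2$ and $\mathcal I=[t_0,t_1]=[h+1,h+2]$. All minimum up times equal $1$. The units are:

- units $j=1,\dots,N$, with $P^j=p_j$ and $\ell^j=h+2$;
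- a unit $0$, with $P^0=M$ and $\ell^0=h+2$;
- a unit $i$, with $P^i=2M$ and $\ell^i=T-1$.

The demand equals $1$ on $\mathcal I$, and

$$D_t=2M-tQ,\qquad D_{h+2+t}=M+tQ\qquad\forall t\in[1,h].$$

The instance is symmetric under time reversal. Every demand is met by $i$ alone, and also by all the other units together. So any $n-1$ units suffice.

Consider (5) with $C=\mathcal N$ and $\Delta=1$. On the horizon $\mathcal I$ we have $m=r$, $\Sigma_m=P^i=2M$, and both reserves equal $4M-1$. Conditions (N1)–(N3) hold and (N4) is void. By Theorem 4, the inequality defines a facet of $P^n_{x,u}(\mathcal I)$.

On the whole horizon, the following solutions are tight:

- all units except $i$ down on $\mathcal T$;
- for $k\ne i$ and $2\le t\le t_1$: unit $k$ down on $[1,t-1]$, unit $i$ on $[t_1,T]$, and all other units on $[1,t_1]$;
- for $2\le t\le t_0$: unit $i$ down on $[1,t-1]$ and all other units on $[t_0,T]$.

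By symmetry, Lemma 3 and Theorem 3, a facet is defined if and only if $i$ satisfies (F1). As $\ell^i=T-1$, this means that some tight solution has $i$ down on all of $\mathcal T$.

In such a solution, exactly one unit fails to be down throughout $\mathcal I$. This must be unit $0$. Otherwise its down-run would contain period $h$ or $h+3$, where the demand $M+Q$ exceeds the remaining capacity $M$.

By Lemma 1, we may assume that unit $0$ is always up. We may also assume that each $j\in\{1,\dots,N\}$ is down exactly on an interval $[s_j,s_j+h+1]$ with $1\le s_j\le h+1$. For $t\in[1,h]$, the demand constraints at periods $t$ and $h+2+t$ then read

$$\sum_{j:\,s_j\le t}p_j\le tQ\qquad\text{and}\qquad\sum_{j:\,s_j\le t}p_j\ge tQ .$$

They all hold if and only if each class $\{j:s_j=s\}$ has sum $Q$. Conversely, any such partition defines in this way a tight solution with $i$ down throughout.

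All numbers in the instance are at most $2M$, which gives strong NP-completeness. For $h=1$ we have $T=4$ and all minimum down times equal to $3$. □

## 7 Conclusion

We have characterized the facets of the full-dimensional MUCP polytope without initial conditions, on the whole time horizon. For interval up-set inequalities with at least two units and two periods, the criterion reduces to three conditions per unit. It is explicit when minimum down times are at most $|\mathcal I|$, and NP-complete to check when they are one period longer.

For $t_0=t_1$, inequality (5) is an up-set inequality, and Theorem 2 characterizes its facets using the rank condition (F4). We do not know whether (F4) is redundant in that case too. The separation of punctured inequalities, and their effect in a Branch & Cut algorithm, also remain to be studied.
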